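# Local Differential Privacy in Linear Contextual Bandits with Large Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized services often have to learn from customers who randomize their data before releasing it. We study linear contextual bandits with i.i.d. contexts under $\varepsilon$-local differential privacy (LDP). Features lie in the unit ball of $\mathbb R^d$, rewards are bounded, and the unknown parameter has norm at most $B$. Without privacy, $B$ affects the regret only logarithmically. We show that under LDP the dependence is polynomial. For any fixed number of actions and all $d,T,B\ge1$ and $\varepsilon\le1$, the minimax regret is, up to logarithmic factors,
$$\min\Big\{T,\ \ \frac{B^{2/3}T^{5/6}}{\varepsilon^{1/3}},\ \ \frac{B^{1/2}d^{1/4}T^{3/4}}{\varepsilon^{1/2}},\ \ \frac{d\sqrt{\min\{B,d\}\,T}}{\varepsilon}\Big\}.$$
Polynomial-time algorithms attain this rate. The lower bound holds with two actions against all sequentially interactive policies, and exceeds the best previous one by a factor of up to $\sqrt d$, ignoring logarithms.

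## 1. Introduction

Recommendation, advertising and pricing platforms tailor their decisions to individual customers, often with a reward model that is linear in customer features. Both the features and the rewards can be sensitive. Under local differential privacy they stay on the customer's device, and the platform receives only a randomized message.

The theory of this problem usually places both the features and the parameter $\theta$ in the unit ball. This is restrictive. If a feature vector is spread evenly over $d$ directions, a unit parameter produces rewards of order $d^{-1/2}$. Rewards of constant size require $\|\theta\|$ of order $\sqrt d$, or more when features are correlated. A non-private learner pays only a logarithm for this (Abbasi-Yadkori et al. 2011). We ask what a locally private learner pays.

Write $N=\varepsilon^2T$, $\ell=\log(2BdKT)$ and
$$\psi=\min\Big\{1,\ \Big(\frac{B^4}{N}\Big)^{1/6},\ \Big(\frac{B^2d}{N}\Big)^{1/4},\ d\sqrt{\frac{\min\{B,d\}}{N}}\Big\}.$$
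Theorems 1–3 and Proposition 1 show that the minimax regret $\mathfrak R^*$ with $K\ge2$ actions satisfies
$$\frac{c\,T\psi}{\log^2(2d)}\ \le\ \mathfrak R^*\ \le\ CK\ell^{5/2}\,T\psi .$$
Our contributions are as follows.

**A polynomial price for the parameter norm.** For $N\ge d^3$ the regret is $\tilde\Theta(d\sqrt{\min\{B,d\}T}/\varepsilon)$. The dimension factor is therefore $d$ at $B=1$, $d^{5/4}$ at $B=\sqrt d$, and $d^{3/2}$ for $B\ge d$. The best previous lower bound was $\Omega(d\sqrt T/\varepsilon)$.

**A range of horizons on which $T^{3/4}$ is optimal.** Zheng et al. (2020) conjectured that $T^{3/4}$ regret is unavoidable, which is now known to be false as $T\to\infty$. We show that $3/4$ is the correct exponent when $\max\{B^2d,d^3/B^2\}\le N\le d^3$. This range collapses at $B=1$. At $B=\sqrt d$ it is $d^2\le N\le d^3$.

**A lower bound driven by the unknown context distribution.** We hide the reward in low-variance directions of a Gaussian context. An interactive learner can locate some of these directions. We prove that locating most of them takes nearly $d^3/\varepsilon^2$ messages. Until then, arbitrary nonlinear channels suffer from the condition number much as linear ones do.

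### 1.1 Related Literature

**Literature in locally private bandits.** Zheng et al. (2020) obtained regret $\tilde O(T^{3/4})$, and Han et al. (2021) obtained $\tilde O(\sqrt T)$ under an eigenvalue condition. Li et al. (2024) removed that condition at a cost exponential in $d$. Chen and Rakhlin (2025) proved the lower bound $\Omega(d\sqrt T/\varepsilon)$ and, with an exponential-time algorithm, the upper bound $\tilde O(d^{3/2}\sqrt T/\varepsilon)$.

Chen, Li, Rakhlin and Simchi-Levi (2025) obtained $\tilde O(d^{5/2}\sqrt T/\varepsilon)$ efficiently. They also gave nearly optimal dimension-free bounds, which correspond to our $T^{5/6}$ branch at $B=1$. The preconditioner of Section 5 is their information matrix. These results concern the unit-ball model, and several allow large action sets, which we do not address sharply. Chen, Miao and Wang (2021) studied a nonparametric pricing model and extended the information bounds of Duchi et al. (2018) to adaptively chosen actions. Section 6.1 uses the same representation of a private channel by bounded densities.

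**Literature in private estimation with unknown covariance.** With a trusted curator, Gaussian mean estimation and regression can avoid the cost of estimating the covariance (Brown et al. 2021, 2024), although not for every error criterion (Gaucher et al. 2026). Our lower bound exhibits such a cost in the local model. Its proof borrows the pinning argument (Montanari 2008, Raghavendra and Tan 2012), the projection identity behind the Blachman–Stam inequality (Blachman 1965), and the Hermite argument that nearly additive scores are nearly linear (Brown 1982).

### 1.2 Paper Organization

Sections 2 and 3 give the model and the privacy constraint. Sections 4 and 5 present algorithms for short and long horizons. Section 6 proves the lower bound, and Section 7 concludes. The supplement treats $B>d$.

## 2. The Model and Assumptions

In period $t\in[T]$ a customer arrives with a context $\mathcal A_t$, a list of $K\ge2$ feature vectors in $\mathbb R^d$. An action $a_t\in\mathcal A_t$ is taken and a reward $y_t$ is realized. We assume the following.

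- **(A1)** The contexts are i.i.d. from an unknown distribution, and $\|a\|\le1$ for all $a\in\mathcal A_t$.
- **(A2)** The unknown parameter satisfies $\|\theta\|\le B$ for a known $B\ge1$, and $|\langle a,\theta\rangle|\le1$ for all $a\in\mathcal A_t$.
- **(A3)** The reward lies in $[-1,1]$. Given the contexts, the past and $a_t$, its mean is $\langle a_t,\theta\rangle$.

The regret is $\mathbb E\sum_t\big(\max_{a\in\mathcal A_t}\langle a,\theta\rangle-\langle a_t,\theta\rangle\big)$.

The symbols $c,C$ denote positive universal constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. All spaces are standard Borel.

## 3. Local Differential Privacy

In each period the platform draws a fresh public seed. Using this seed and the transcript $H_{t-1}$ of earlier seeds and messages, it announces a randomized action rule and a channel $Q_t$. The customer applies the rule to $\mathcal A_t$ and releases only $z_t\sim Q_t(\cdot\mid\mathcal A_t,a_t,y_t)$.

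**Definition 1.** A policy is $\varepsilon$-LDP if $Q_t(E\mid s)\le e^\varepsilon Q_t(E\mid s')$ for every announced channel, every event $E$ and all inputs $s,s'$.

We take $\varepsilon\in(0,1]$. The minimax regret $\mathfrak R^*$ is the infimum over $\varepsilon$-LDP policies of the worst-case regret under (A1)–(A3).

Our algorithms use the sphere mechanism of Duchi et al. (2018). Given $v\in\mathbb R^D$, first project it onto the unit ball. Draw $G$ uniformly from the sphere of radius $\sqrt D$, and put $\kappa=\tanh(\varepsilon/2)$. Let $\varsigma=1$ with probability $(1+\kappa\|v\|\,\mathrm{sgn}\langle v,G\rangle)/2$, and $\varsigma=-1$ otherwise. Output
$$\mathrm{Priv}(v)=\varsigma G/(\kappa\,\mathbb E|G_1|).$$
Matrices are treated as vectors with the Frobenius norm.

**Lemma 1.** *The mechanism is $\varepsilon$-LDP. For $\|v\|\le1$, its output has mean $v$ and squared norm at most $CD/\varepsilon^2$. Along each unit vector it is sub-Gaussian with parameter $C/\varepsilon$.*

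*Proof.* The density of $\varsigma G$ relative to the uniform law is $1+\kappa\|v\|\,\mathrm{sgn}\langle v,\cdot\rangle$. This gives the mean and the ratio bound $(1+\kappa)/(1-\kappa)=e^\varepsilon$. The rest follows from $\mathbb E|G_1|\ge3^{-1/2}$ and the sub-Gaussianity of $G$. ∎

## 4. The Locally-Private-Inverse-Gap (LPIG) Algorithm

LPIG combines private gradient descent with inverse-gap weighting. We state it in a form that Section 5 can reuse. In period $t$ the customer computes a nonempty set $S_t\subseteq\mathcal A_t$, offsets $o_t(a)$, features $\phi_t(a)\in\mathbb R^D$, and a scale $\bar w_t\ge\max_{a\in S_t}\|\phi_t(a)\|$.

**Algorithm 1 (LPIG).** The inputs are $h,\gamma>0$. Start from $u_1=0$. For $t=1,\dots,m$:

1. Let $f_t(a)$ be $o_t(a)+\langle\phi_t(a),u_t\rangle$ clipped to $[-1,1]$, and let $\hat a$ maximize $f_t$ on $S_t$.
2. Play each other $a\in S_t$ with probability $\big(|S_t|+\gamma(f_t(\hat a)-f_t(a))/\bar w_t\big)^{-1}$. Play $\hat a$ with the remaining probability.
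3. Send $z_t=\mathrm{Priv}\big((f_t(a_t)-y_t)\phi_t(a_t)/(2\bar w_t)\big)$. The platform sets $u_{t+1}=u_t-hz_t$.

If $\bar w_t=0$, the customer plays $\hat a$ and sends $\mathrm{Priv}(0)$. The algorithm is $\varepsilon$-LDP by Lemma 1.

**Theorem 1.** *With suitable inputs, LPIG has regret at most*
$$C\sqrt K\,T\min\big\{(B^2d/N)^{1/4},\ \ell^{1/4}(B^4/N)^{1/6}\big\}.$$

**Lemma 2.** *Suppose that $\mathbb E\bar w_t\le W$, and that a fixed $u^*$ with $\|u^*\|\le R$ satisfies*
$$|\langle a,\theta\rangle-o_t(a)-\langle\phi_t(a),u^*\rangle|^2\le\xi\bar w_t\quad\text{for all }t\text{ and }a\in S_t.$$
*For $h,\gamma$ tuned to these bounds, the average expected regret against the best action in $S_t$ is at most $C\big[KW\big(R\sqrt{D/m}/\varepsilon+\xi\big)\big]^{1/2}$.*

*Proof.* Let $e_t=f_t(a_t)-\langle a_t,\theta\rangle$. Expand $\|u_{t+1}-u^*\|^2$ and take $h=R\varepsilon/\sqrt{Dm}$. This gives
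$$\sum_t\mathbb E\langle z_t,u_t-u^*\rangle\le CR\sqrt{Dm}/\varepsilon.$$
Since $|\langle a_t,\theta\rangle|\le1$, the unclipped prediction error has the sign of $e_t$ and at least its magnitude. Given the past, the context and the action, the mean of $\langle z_t,u_t-u^*\rangle$ is therefore at least
$$\big(e_t^2-|e_t|\sqrt{\xi\bar w_t}\big)/(2\bar w_t)\ \ge\ (e_t^2/\bar w_t-\xi)/4.$$

Inverse-gap weighting with rate $\gamma'$ has one-step regret at most $2K/\gamma'+\gamma'\,\mathbb E e_t^2$, where the expectation is over the action (Foster and Rakhlin 2020, Lemma 3). Apply this with $\gamma'=\gamma/\bar w_t$, sum over $t$, and optimize $\gamma$. Periods with $\bar w_t=0$ contribute no regret. ∎

*Proof of Theorem 1.* Take $S_t=\mathcal A_t$, $o_t=0$ and $m=T$. The choice $\phi_t(a)=a$, $\bar w_t=1$, $u^*=\theta$ gives the first bound.

For the second bound we may assume $N\ge1$. Let $\Pi$ be a public $D\times d$ matrix with i.i.d. $\mathcal N(0,1/D)$ entries, where $D=\lceil C\ell(B^2N)^{1/3}\rceil$. By the Johnson–Lindenstrauss inequality, with probability at least $1-1/T$ we have $\|\Pi\theta\|\le2B$, and all $KT$ actions satisfy
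$$\|\Pi a\|\le2,\qquad|\langle\Pi a,\Pi\theta\rangle-\langle a,\theta\rangle|^2\le CB^2\ell/D.$$
Condition on $\Pi$ and the contexts, and apply Lemma 2 with $\phi_t(a)=\Pi a$, $\bar w_t=2$ and $u^*=\Pi\theta$. ∎

## 5. The Locally-Private-Preconditioned-Elimination (LPPE) Algorithm

For long horizons, Lemma 2 needs coordinates in which the features are small and a good starting point is available. LPPE learns the coordinates from contexts alone, which requires no exploration. It finds the starting point by exploring with increasing probability on shrinking sets of actions.

Put $J=\lceil\log_2T\rceil+2$. For $0\le j\le J$, let
$$\pi_j=2^{j-J}/B,\qquad\tau_j=2^{J-j}B^{3/2}/\sqrt d.$$
Given $V\succeq I$, write $w(x)=\|V^{-1/2}x\|$ and $\bar x=V^{-1/2}x/w(x)$, with $0/0=0$.

**Algorithm 2 (LPPE).** Run epochs with batch lengths $m=1,2,4,\dots$, and set $\nu=C_0\sqrt{d\ell/m}/\varepsilon$ for a large constant $C_0$. To *estimate* a mean is to average outputs of $\mathrm{Priv}$ over a fresh batch. Customers follow a default policy unless told otherwise. The first default is arbitrary.

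In each epoch, start from $S_0(\mathcal A)=\mathcal A$. For $j=0,\dots,J$, let $x$ denote a uniform draw from the customer's set $S_j$, and perform steps 1–4.

1. Start from $V=I$ and repeat $J$ times: form a symmetrized estimate $\hat\Sigma$ of $\mathbb E[w(x)\bar x\bar x^\top]$, and set $V\leftarrow I+V^{1/2}(\hat\Sigma/\nu+I/4)V^{1/2}$.
2. Form an estimate $\hat A$ of $A=\mathbb E[\bar xx^\top]$.
3. In one batch, each customer with probability $\pi_j$ plays $x$ and sends $\mathrm{Priv}(y\bar x)$, and otherwise sends $\mathrm{Priv}(0)$. Let $\hat b$ be the batch mean divided by $\pi_j$. Set $\hat\theta=(\hat A+\nu V^{-1/2})^{-1}\hat b$.
4. With $\bar w=\max_{a\in S_j}w(a)$, define
$$S_{j+1}=\{a\in S_j:\langle a,\hat\theta\rangle\ge\max_{a'\in S_j}\langle a',\hat\theta\rangle-\tau_j\bar w\}.$$

End the epoch with one batch of LPIG on $S_J$, using the offsets $\langle a,\hat\theta\rangle$, features $V^{-1/2}a$ and scale $\bar w$ of level $J$. The action rule of a uniformly chosen period of this batch becomes the next default.

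If an update violates $V\succeq I$, reset $V=I$. If the inverse in step 3 does not exist, use $\hat\theta=0$.

### 5.1 Privacy Analysis

Every customer sends one output of $\mathrm{Priv}$, whose dimension is fixed by the public schedule. LPPE is therefore $\varepsilon$-LDP for all values of its tuning parameters.

### 5.2 Regret Analysis

**Theorem 2.** *The regret of LPPE is at most $CK\ell^{5/2}d\sqrt{BT}/\varepsilon$.*

Call a batch mean *accurate* if its error has norm at most $\nu/100$. By Lemma 1 and a net argument, each batch mean is accurate except with probability $(2KT)^{-3}$. With the same probability, the error of a vector mean along a unit vector fixed before the batch is at most $\nu/(100\sqrt d)$.

**Lemma 3.** *If the estimates in step 1 are accurate, the final $V$ and $\Sigma=\mathbb E[w(x)\bar x\bar x^\top]$ satisfy*
$$\tfrac\nu6I\preceq\Sigma+\nu V^{-1}\preceq4\nu I,\qquad\mathbb E\bar w\le4K\nu d.$$

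*Proof.* Define $\mathcal T(V)=I+\nu^{-1}\mathbb E[xx^\top/w(x)]$. This map is continuous and monotone. It satisfies $\mathcal T(\alpha V)\preceq\sqrt\alpha\,\mathcal T(V)$ for $\alpha\ge1$, and the reverse inequality for $\alpha\le1$. With $b=1+1/\nu$ we have $\mathcal T(b^2I)\preceq b^2I$. Iterating from $I$ thus gives a fixed point $V^*$ with $I\preceq V^*\preceq b^2I$.

An accurate update $V'$ satisfies $\mathcal T(V)\preceq V'\preceq\mathcal T(V)+V/2$. It preserves $V\preceq4V^*$. For $\alpha\le1$, it turns $V\succeq\alpha V^*$ into $V'\succeq\sqrt\alpha V^*$. Since $b\le1+\sqrt T$, after $J$ updates we have $V^*/2\preceq V\preceq4V^*$.

Hence $V/6\preceq\mathcal T(V)\preceq4V$, which is the first claim. The second follows from $\mathbb E\bar w\le K\,\mathbb Ew(x)=K\operatorname{tr}\Sigma$. ∎

**Lemma 4.** *If the batch means of level $j$ are accurate, then $V^{1/2}(\hat\theta-\theta)=\Delta_0+\Delta_1$ with $\|\Delta_0\|\le8B$ and $\|\Delta_1\|\le1/\pi_j$. For each fixed $a$, outside a further event of probability $(2KT)^{-3}$,*
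$$|\langle V^{-1/2}a,\Delta_1\rangle|\le\tau_jw(a)/4.$$

*Proof.* Since $AV^{-1/2}=\Sigma$, Lemma 3 shows that $\Lambda=\hat AV^{-1/2}+\nu V^{-1}$ satisfies $\|\Lambda^{-1}\|\le7/\nu$. Take
$$\Delta_0=\Lambda^{-1}\big((A-\hat A)\theta-\nu V^{-1/2}\theta\big),\qquad\Delta_1=\Lambda^{-1}(\hat b-A\theta).$$
The norm bounds follow from accuracy and $\mathbb E\hat b=A\theta$. The vector $\Lambda^{-\top}V^{-1/2}a$ is fixed before the batch of step 3. The inner product is therefore at most $0.07\,w(a)/(\pi_j\sqrt d)$ in magnitude. Finally, $\pi_j\tau_j\sqrt d=\sqrt B\ge1$. ∎

*Proof of Theorem 2.* Fix an epoch and put $\delta=\nu\sqrt{dB}$. The failure events above add at most $C\delta$ to each expectation below.

Consider a fresh context at level $j$, and let $\beta=\max_{a\in S_j}|\langle V^{-1/2}a,\Delta_0\rangle|$. All prediction errors on $S_j$ are at most $\beta+\tau_j\bar w/4$. There are two cases.

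- If $\beta\le\tau_j\bar w/4$, the best action of $S_j$ survives. Every survivor has mean reward within $2\tau_j\bar w$ of it.
- Otherwise, every survivor is within $8\beta\le32\beta^2/(\tau_j\bar w)$ of that action.

By Lemmas 3 and 4, $\mathbb E[\beta^2/\bar w]\le K\Delta_0^\top\Sigma\Delta_0\le CK\nu B^2$. Since $\tau_j\ge B^{3/2}/\sqrt d$, the second case contributes at most $CK\delta$ in expectation.

Let $g_j$ and $\bar g_j$ be the expected regrets of the best and worst actions in $S_j$. Then $g_0=0$ and
$$g_{j+1}\le g_j+CK\delta,\qquad\bar g_{j+1}\le g_j+CK\delta+8K\tau_j\nu d.$$
We have $\pi_{j+1}\tau_j=2\sqrt{B/d}$ and $\pi_0\le1/T$. Exploration in step 3 therefore costs at most $\pi_j\bar g_j\le CKJ\delta$ per period.

In the last batch, Lemma 2 applies with $u^*=-\Delta_0-\Delta_1$, $R=9B$, $W=4K\nu d$ and $\xi=0$. The average regret of this batch is at most $g_J+CK\delta\le CKJ\delta$. The same bound holds for the next default policy.

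An epoch has $Q=(J+1)(J+2)+1$ batches, and consecutive values of $\delta$ differ by a factor $\sqrt2$. Each epoch thus costs at most $CKJQm\delta$. This includes the first epoch, where $\delta\ge1$. If $T\ge Q$, summing over dyadic $m\le2T/Q$ proves the theorem. If $T<Q$, the trivial bound $2T$ suffices. ∎

The dependence on $B$ becomes logarithmic beyond $B=d$. The supplement proves the following.

**Proposition 1.** *For every $B\ge1$, a polynomial-time $\varepsilon$-LDP policy has regret at most $C\ell^{3/2}d^{3/2}\sqrt T/\varepsilon$.*

## 6. Lower Bound for Policies with $\varepsilon$-LDP

**Theorem 3.** *For all $K\ge2$, $d,T,B\ge1$ and $\varepsilon\le1$, we have $\mathfrak R^*\ge cT\psi/\log^2(2d)$.*

We deduce it from the next statement, in which $D$ is a working dimension and $L^2$ is the order of a condition number.

**Proposition 2.** *There is a universal $D_0$ such that, for every integer $D\in[D_0,d]$ and every $L\in[1,\sqrt D]$,*
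$$\mathfrak R^*\ge\frac{cT}{\log^2D}\sqrt{\frac{n_0}N}\,\min\Big\{1,\frac B{L\sqrt D},\frac{DL}{\sqrt{n_0}}\Big\},\qquad n_0=\min\{N,D^3\}.$$

Below, $o(1)$ refers to $D\to\infty$, uniformly in all other parameters and in the policy.

### 6.1 Construction of Hard Problem Instances

For a small constant $c_0$, set
$$q=\lfloor D/2\rfloor,\quad r=\lfloor c_0q/\log D\rfloor,\quad n=c_0^2n_0/\log D,\quad p=\sqrt{n/N}.$$
In this section $J=1+\lfloor2\log_2L\rfloor$ and $\sigma^2=10^{-4}\,2^{-J}$. Let $\lambda=C_1(\sigma^2+J^2/q)$, with $C_1\ge1$ from Lemma 6. Then $\lambda\le C\log^2D/L^2$. The signal size is
$$s=\min\Big\{\frac1{4\sqrt{\log D}},\ \frac{B\sigma}{23\sqrt D},\ \frac r{\sqrt{n\lambda}}\Big\}.\tag{1}$$

Let $U\in\mathbb R^{r\times q}$ have i.i.d. $\mathcal N(0,1/q)$ entries. Independently, let $\eta\in\mathbb R^r$ have i.i.d. coordinates with density $b^{-1}\cos^2(\pi u/(2b))$ on $[-b,b]$, where $b=s/\sqrt r$. Thus $\|\eta\|\le s$.

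For a standard Gaussian $g=(w,\zeta)\in\mathbb R^q\times\mathbb R^r$, define
$$x=(w,\ Uw+\sigma\zeta),\qquad\rho=10\sqrt D,\qquad\theta=(\rho/\sigma)(-U^\top\eta,\ \eta).$$
Pad both vectors with zeros to dimension $d$. Then $\langle x/\rho,\theta\rangle=\langle\eta,\zeta\rangle$.

With probability $p$, a customer draws $g$ and receives the actions $\pm x/\rho$, repeated if $K>2$. Otherwise the context is *null*, meaning that all actions are zero. We also make the context null if $\|x\|>\rho$ or $|\langle\eta,\zeta\rangle|>1$. Rewards take the values $\pm1$.

With probability $1-o(1)$ we have $\|U\|\le2$. On this event, (1) gives $\|\theta\|\le B$, and a drawn context is truncated with probability at most $3D^{-8}$. If $\|U\|>2$, we use null contexts and $\theta=0$. Every instance satisfies (A1)–(A3).

Fix a policy. Given $H_{t-1}$ and the current seed, let $\mu_t$ be the output law of $Q_t$ on one fixed input. By Definition 1, every input produces a $\mu_t$-density in $[e^{-\varepsilon},e^\varepsilon]$. After averaging over the action and the reward, the density for an untruncated $x$ has the form
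$$1+2\varepsilon\big(\alpha_z(x)+\beta_z(x)\langle\eta,\zeta\rangle\big),\qquad|\alpha_z|,|\beta_z|\le1,\quad1+2\varepsilon\alpha_z\ge e^{-1}.$$
Both $\alpha_z(x)$ and $\beta_z(x)$ integrate to zero in $z$. Write $1+2\varepsilon\alpha_z^0$ for the density under the null context. For $\|x\|>\rho$, set $\alpha_z(x)=\alpha_z^0$ and $\beta_z(x)=0$.

We analyze an *ideal model* that omits truncation. Given $(U,\eta)$, its message density is
$$f_t(z)=1+2\varepsilon(1-p)\alpha_z^0+2\varepsilon p\,\mathbb E_g\big[\alpha_z(x)+\beta_z(x)\langle\eta,\zeta\rangle\big].\tag{2}$$
This integrates to one and is at least $e^{-1}-2s\ge1/4$.

When $\|U\|\le2$, the density (2) differs from the real one by at most $C\varepsilon pD^{-4}$. By the chain rule and $\mathrm{KL}\le\chi^2$, the two transcript laws have divergence at most $CnD^{-8}$. The real and ideal laws of $(U,\eta,H_T)$ are therefore within $o(1)$ in total variation. We work in the ideal model until Section 6.5.

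### 6.2 Information about the Covariance

Let $w_1,w_2,\dots$ be standard Gaussian vectors in $\mathbb R^q$, independent of everything else. Put $\mathcal S_k=(w_i,Uw_i)_{i\le k}$ and $k_0=\lfloor q/4\rfloor$. These *ghost samples* appear only in the analysis.

**Lemma 5.** $I(U;\eta,H_T\mid\mathcal S_{k_0})\le64n/k_0$.

*Proof.* In (2), replace the expectation over $w$ by the average over $w_1,\dots,w_{k_0}$, and keep the expectation over $\zeta$. The result $\hat f_t$ is a probability density bounded below by $1/4$. It is determined by $\eta$, $\mathcal S_{k_0}$, $H_{t-1}$ and the seed.

The $w_i$ are independent of $(U,\eta,H_{t-1})$ and the seed. Hence
$$\mathbb E\,\mathrm{KL}(f_t\,\|\,\hat f_t)\le4\,\mathbb E\int(f_t-\hat f_t)^2\,d\mu_t\le64\varepsilon^2p^2/k_0.$$
The left side bounds the conditional mutual information between $U$ and $z_t$. Sum over $t$, using $T\varepsilon^2p^2=n$ and the independence of $\eta$ and the seeds from $(U,\mathcal S_{k_0})$. ∎

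### 6.3 Recovering the Hidden Component

The reward depends on $x$ only through $\zeta$. We now show that limited knowledge of $U$, in any form, leaves $\zeta$ almost unpredictable in half of all directions.

**Lemma 6.** *There are universal $c_1,C_1$ with the following property for all large $D$. Suppose that $(U,Y)$ is independent of the $w_i$ and $I(U;Y\mid\mathcal S_{k_0})\le c_1rq$. Then there is a $k$ such that, for a fresh $x$ and*
$$\mathcal G=\sigma(Y,\mathcal S_k),\qquad m=\mathbb E[\zeta\mid x,\mathcal G],\qquad\Gamma=\mathbb E[mm^\top\mid\mathcal G],$$
*with probability at least $0.98$ the matrix $\Gamma$ has at least $r/2$ eigenvalues not exceeding $\lambda$.*

*Proof.* Write $\Gamma_k(v)$ for the matrix $\Gamma$ formed with $k$ ghost samples and $x=(w,Uw+\sqrt v\zeta)$. Put $v_j=10^{-4}2^{-j}$, so that $v_J=\sigma^2$. We bound the eigenvalues at $v_0$ and then show that they nearly halve with $v$.

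*Step 1: choosing $k$.* We have $0\preceq\Gamma_k\preceq I$ and $\mathbb E[\Gamma_{k+1}\mid Y,\mathcal S_k]\succeq\Gamma_k$. Let $\delta_k(v)$ be the increment from $k$ to $k+1$ of the potential
$$\mathbb E\big[\operatorname{tr}\Gamma_k(v)+\|\Gamma_k(v)\|_F^2\big]\in[0,2r].$$
Use a superscript $+$ for quantities formed with one additional ghost sample. Since $\mathbb E\langle\Gamma^+-\Gamma,\Gamma\rangle\ge0$,
$$\mathbb E\|m^+-m\|^2+\mathbb E\|\Gamma^+-\Gamma\|_F^2\le\delta_k(v).\tag{3}$$
Let $\iota_k=I(w_{k+1},Uw_{k+1};Y\mid\mathcal S_k)$. The chain rule and data processing give $\sum_{k\ge k_0}\iota_k\le c_1rq$. By averaging, some $k\in[k_0,2k_0)$ satisfies
$$\sum_{j<J}\delta_k(v_j)\le6rJ/k_0,\qquad\iota_k\le3c_1rq/k_0.\tag{4}$$
Fix this $k$ and drop it from the notation.

*Step 2: the coarsest scale.* A law with mean $m$ has divergence at least $\|m\|^2/2$ from the standard Gaussian. Thus
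$$\tfrac12\mathbb E\operatorname{tr}\Gamma(v)\le I(\zeta;x,Y\mid\mathcal S_k)\le I(\zeta;x\mid\mathcal S_k)+I(\zeta,x;Y\mid\mathcal S_k).$$
The last term equals $\iota_k$.

Given $w$ and $\mathcal S_k$, the vector $Uw$ is Gaussian with covariance $\chi I$. Here $q\chi$ is chi-squared with $q-k\ge q/2$ degrees of freedom. Hence $I(\zeta;x\mid\mathcal S_k)=\frac r2\mathbb E\log(1+v/\chi)\le2rv$.

For small $c_1$ we obtain $\mathbb E\operatorname{tr}\Gamma(v_0)\le r/1600$. With probability at least $0.99$, the $\lceil r/4\rceil$-th largest eigenvalue of $\Gamma(v_0)$ is therefore at most $1/4$.

*Step 3: the predictor is nearly linear.* Fix $v$ and write $\delta=\delta_k(v)$. Given $(U,\mathcal G)$, regard $m$ as a function $R(g)$ of $g=(w,\zeta)$. By the symmetry $g\mapsto-g$, we may take $R$ to be odd. Its Hermite expansion is
$$R(g)=Aw+M\zeta+R'(g),$$
where $R'$ contains only degrees at least three. The matrices $A,M$ depend on $(U,\mathcal G)$. Put $\omega=\mathbb E\|R'(g)\|^2$.

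Let $\tilde g=(\tilde w,\tilde\zeta)$ be an independent copy of $g$, and let $\bar g=(g+\tilde g)/\sqrt2$. Use $(\tilde w,U\tilde w)$ as the additional ghost sample defining $\mathcal G^+$ and $m^+$. Both $R(\bar g)$ and $R(\tilde g)$ are measurable with respect to $(x,\mathcal G^+,\tilde\zeta)$, and the conditional mean of $\zeta$ given these variables is $m^+$. Consequently,
$$\mathbb E\|R(\bar g)\|^2=\mathbb E\Big\langle R(\bar g),\frac{\zeta+\tilde\zeta}{\sqrt2}\Big\rangle=\sqrt2\,\mathbb E\langle R(\bar g),m^+\rangle.$$
Hermite components of degree $i$ at $g$ and $\bar g$ have correlation $2^{-i/2}$. This gives
$$\sqrt2\,\mathbb E\langle R(\bar g),R(g)\rangle\le\mathbb E\|R(g)\|^2-\omega/2.$$

The difference $m^+-R(g)$ is orthogonal to $R(g)$ by the tower property. It is also orthogonal to $R(\tilde g)$, because $\mathbb E\langle\zeta,R(\tilde g)\rangle=\mathbb E\langle R(g),R(\tilde g)\rangle=0$. Subtracting the two displays yields
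$$\frac\omega2\le\sqrt2\,\mathbb E\Big\langle R(\bar g)-\frac{R(g)+R(\tilde g)}{\sqrt2},\ m^+-R(g)\Big\rangle\le2\sqrt{2\omega\delta}.$$
The last inequality uses (3) and the cancellation of the linear terms. Hence $\omega\le32\delta$.

*Step 4: the coefficient $M$ is close to $\Gamma$.* The matrix $\mathbb E_{\tilde\zeta}[R(\tilde w,\tilde\zeta)\tilde\zeta^\top]$ is $\mathcal G^+$-measurable. By Bessel's inequality, its mean squared Frobenius distance from $M$ is at most $\omega$. Therefore $\mathbb E\|M-\mathbb E[M\mid\mathcal G^+]\|_F^2\le\omega$.

Next, $\mathbb E[M\mid\mathcal G^+]=\mathbb E[m\zeta^\top\mid\mathcal G^+]$ and $\Gamma^+=\mathbb E[m^+\zeta^\top\mid\mathcal G^+]$. By Bessel's inequality and (3), their mean squared distance is at most $\delta$. Using (3) once more gives $\mathbb E\|M-\Gamma\|_F^2\le C\delta$, and so
$$\mathbb E\|m^+-Aw-\Gamma\zeta\|^2\le C\delta.\tag{5}$$
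We also have $\mathbb E[M\mid\mathcal G]=\Gamma$ and $\mathbb E[AA^\top+MM^\top\mid\mathcal G]\preceq\Gamma$. Jensen's inequality gives
$$\mathbb E[AA^\top\mid\mathcal G]\preceq\Gamma-\Gamma^2.\tag{6}$$

*Step 5: halving the noise.* The vector $x^\circ=(x+(\tilde w,U\tilde w))/\sqrt2$ is a sample at noise level $v/2$ with the same $\zeta$. Let $m^\circ=\mathbb E[\zeta\mid x^\circ,\mathcal G]$. By the tower property, $m^\circ=\mathbb E[m^+\mid x^\circ,\mathcal G]$.

The vector $x^\circ$ is symmetric in $w$ and $\tilde w$. We may therefore average (5) with its mirror image to obtain
$$m^\circ=\mathbb E\big[A(w+\tilde w)/2+\Gamma\zeta\ \big|\ x^\circ,\mathcal G\big]+e,\qquad\mathbb E\|e\|^2\le C\delta.\tag{7}$$
By (6), the second-moment matrix of the first term, given $\mathcal G$, is at most
$$(\Gamma-\Gamma^2)/2+\Gamma^2=(\Gamma+\Gamma^2)/2.$$

*Step 6: iteration.* Let $e_j$ be the remainder in (7) at $v=v_j$. By (4), with probability at least $0.99$ we have $\mathbb E[\|e_j\|^2\mid\mathcal G]\le CrJ/q$ for all $j<J$.

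Put $l=\lfloor r/(8J)\rfloor$, and let $t_j^2$ be the $(\lceil r/4\rceil+jl)$-th largest eigenvalue of $\Gamma(v_j)$. Conditionally on $\mathcal G$, regard each random vector $Z$ in (7) as the operator $u\mapsto\langle u,Z\rangle$ from $\mathbb R^r$ to $L^2$. The $(l+1)$-th singular value of $e_j$ is at most $\gamma=CJ/\sqrt q$. Weyl's inequality gives
$$t_{j+1}\le t_j\sqrt{(1+t_j^2)/2}+\gamma.$$

By Step 2, $t_0\le1/2$. For large $D$, induction gives $t_j\le1/2$ and $t_j\le0.8^j+5\gamma$. Since $J\gamma^2\le1$, it follows that $\prod_j(1+t_j^2)\le C$. Unrolling the recursion now gives $t_J\le C(2^{-J/2}+\gamma)$. Finally, $\lceil r/4\rceil+Jl\le r/2$, which proves the lemma. ∎

### 6.4 Information about the Reward Parameter

Let $\beta_t$ be the function $\beta_z$ of period $t$ at the realized message $z=z_t$. Define
$$\Phi(x)=T^{-1/2}(\beta_t(x))_{t\le T},\qquad F=\mathbb E_g[\Phi(x)\zeta^\top]\in\mathbb R^{T\times r}.$$
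The function $\Phi$ is determined by $H_T$, and $F$ by $(U,H_T)$. We have $\|\Phi\|\le1$, so $\|F\|_F\le1$ by Bessel's inequality.

**Lemma 7.** *With probability at least $0.9$, some orthogonal projection $P$ of rank at least $r/2$ satisfies $\|FP\|_F^2\le C\lambda$.*

*Proof.* Let $G$ be an independent $4r\times T$ matrix with i.i.d. $\mathcal N(0,1/(4r))$ entries. If $\|GF\|_F\le10$, let $\Xi$ be $GF$ rounded entrywise to multiples of $D^{-2}$. Otherwise let $\Xi=0$.

For $Y=(\eta,H_T,G,\Xi)$, Lemma 5 gives
$$I(U;Y\mid\mathcal S_{k_0})\le64n/k_0+4r^2\log(21D^2)\le c_1rq,$$
provided that $c_0$ is small enough. Apply Lemma 6, and let $P$ project onto the eigenspaces of $\Gamma$ with eigenvalue at most $\lambda$.

The objects $G,\Phi,\Xi,P$ are $\mathcal G$-measurable, and $\mathbb E\|G\Phi(x)\|^2\le1$ for a fresh $x$. Hence
$$\mathbb E\langle\Xi P,GFP\rangle=\mathbb E\langle G\Phi(x),\Xi P\zeta\rangle=\mathbb E\langle G\Phi(x),\Xi Pm\rangle\le\sqrt{\lambda\,\mathbb E\|\Xi P\|_F^2}.$$
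The rounding rule gives $\langle\Xi P,GFP\rangle\ge\|\Xi P\|_F^2-\|\Xi P\|_F/D$. Since $1/D\le\sqrt\lambda$, we conclude that $\mathbb E\|\Xi P\|_F^2\le4\lambda$.

By Lemma 6 and Markov's inequality, with probability at least $0.96$ we have $\operatorname{rank}P\ge r/2$, $\|GF\|_F\le10$ and $\|GFP\|_F\le21\sqrt\lambda$. The column space of $F$ has dimension at most $r$ and is independent of $G$. With probability $1-o(1)$, every $u$ in it satisfies $\|Gu\|\ge\|u\|/4$. Then $\|FP\|_F\le84\sqrt\lambda$. ∎

**Lemma 8.** *The posterior mean $\bar\eta=\mathbb E[\eta\mid U,H_T]$ satisfies $\mathbb E\|\eta\|-\mathbb E\|\bar\eta\|\ge cs$.*

*Proof.* We apply the van Trees argument (Gill and Levit 1995) to each posterior separately. Each likelihood factor (2) is affine in $\eta$ and at least $1/4$. The negative Hessian of the log-likelihood is therefore at most $64nF^\top F$. The negative Hessian of the log-prior is positive semidefinite, with expected trace $\pi^2r/b^2=\pi^2r^2/s^2$.

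Let $S$ be the gradient of the log-posterior. The posterior density and its gradient vanish on the boundary of the cube. Integration by parts shows that $\mathbb E[SS^\top\mid U,H_T]$ is the posterior mean of the negative Hessian. It also gives, for any projection $P$ determined by $(U,H_T)$,
$$\mathbb E[\langle PS,\eta-\bar\eta\rangle\mid U,H_T]=-\operatorname{rank}P.$$

Take $P$ to minimize $\|FP\|_F$ among projections of rank $\lceil r/2\rceil$. By Lemma 7, Markov's inequality and (1), with probability at least $0.8$,
$$\mathbb E[\|PS\|^2\mid U,H_T]\le C(r^2/s^2+n\lambda)\le Cr^2/s^2.$$
Cauchy–Schwarz now yields $\mathbb E\|\eta-\bar\eta\|^2\ge cs^2$. Thus $\mathbb E\|\bar\eta\|\le(\mathbb E\|\eta\|^2-cs^2)^{1/2}$. The law of large numbers gives $\mathbb E\|\eta\|=(1-o(1))(\mathbb E\|\eta\|^2)^{1/2}$. Since $\|\eta\|\le s$, the claim follows. ∎

### 6.5 Completing the Proof of Theorem 3

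*Proof of Proposition 2.* Let $\varsigma_t(x)\in[-1,1]$ be the mean sign chosen by the period-$t$ rule when the actions are $\pm x/\rho$. Set it to zero if $\|x\|>\rho$. Define
$$R_t=\mathbb E_g\big[|\langle\eta,\zeta\rangle|-\varsigma_t(x)\langle\eta,\zeta\rangle\big]\in[0,2s].$$
The function $\varsigma_t$ is determined by $H_T$. Conditioning on $(U,H_T)$ and using Lemma 8, in the ideal model
$$\mathbb ER_t\ge\sqrt{2/\pi}\,(\mathbb E\|\eta\|-\mathbb E\|\bar\eta\|)\ge cs.$$
Returning to the real transcript law, discarding the event $\|U\|>2$, and restoring truncation each change this quantity by $o(s)$. The regret averaged over the prior is therefore at least $cpTs$. Substituting $p$ and (1) proves the claim. ∎

*Proof of Theorem 3.* The value of $\psi$ is constant for $B\ge d$, so assume $B\le d$.

*Case 1: $d<D_0$ or $N<D_0^3$.* Here $\psi\le C\min\{1,N^{-1/2}\}$. Use the actions $\pm e_1$ and the two parameters $\theta=\pm se_1$, with $s=c\min\{1,N^{-1/2}\}$. The density representation of Section 6.1 bounds the divergence between the two transcript laws by $CNs^2\le1/2$. Pinsker's inequality then gives regret at least $sT/2$.

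In the remaining cases $d\ge D_0$ and $N\ge D_0^3$.

*Case 2: $N\ge d^3$.* Proposition 2 with $D=d$ and $L=\sqrt B$ gives $cTd\sqrt{B/N}/\log^2d$.

*Case 3: $N<d^3$.* Put $D_*=\min\{d,(B^2N)^{1/3}\}\ge N^{1/3}$ and
$$\psi_*=(B^2D_*/N)^{1/4}=\min\{(B^2d/N)^{1/4},(B^4/N)^{1/6}\}.$$
If $\psi_*>1$, decrease $B$ until $\psi_*=1$. This happens before $B$ reaches one.

Take $D=\lceil D_*\rceil$ and $L=\psi_*\sqrt N/D_*$. Then $L^2=B\sqrt N/D_*^{3/2}\ge1$ and $L\le\sqrt N/D_*\le\sqrt D$. Moreover,
$$n_0=N,\qquad B/(L\sqrt{D_*})=D_*L/\sqrt N=\psi_*.$$
Proposition 2 gives $cT\psi_*/\log^2d$, and $\psi_*$ is at least the original value of $\psi$. ∎

## 7. Conclusion

For a fixed number of actions, we have determined the minimax regret of locally private linear contextual bandits with i.i.d. contexts, up to logarithms, jointly in $d$, $T$, $B$ and $\varepsilon\le1$. A large parameter lets the reward sit in weak directions of the context distribution, and private messages are slow to reveal those directions. The sharp dependence on a growing number of actions is not settled here. Neither is the extension of the lower bound to approximate LDP.

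## Supplementary Material: Proof of Proposition 1

We may assume $T\ge d$, since otherwise the bound is trivial. Let $h=c\varepsilon/\sqrt{dT\ell}$, $\theta_1=0$ and $M_1=I/(2B)$.

*The policy.* The customer plays a maximizer $a_t$ of $\langle a,\theta_t\rangle+\|M_t^{-\top}a\|$. Put
$$w=\|M_t^{-\top}a_t\|,\qquad\bar a=M_t^{-\top}a_t/w,\qquad\omega_t=\min\{1,w\}.$$
Let $e_t$ be $(y_t-\langle a_t,\theta_t\rangle)/\max\{1,w\}$ clipped to $[-3,3]$. If $w<1/T$, set $e_t=\omega_t=0$ instead. The customer sends
$$(u,W)=4\,\mathrm{Priv}\big((e_t\bar a,\ \omega_t\bar a\bar a^\top)/4\big).$$
The platform sets $\theta_{t+1}=\theta_t+hM_t^{-1}u$ and $M_{t+1}=(I+hW)M_t$. For small $c$ we have $h\|(u,W)\|_F\le1/2$, so $M_t$ stays invertible. Privacy follows from Lemma 1.

*The confidence bound.* Let $\Delta_t=M_t(\theta-\theta_t)$. Then $\|\Delta_1\|\le1/2$ and $\Delta_{t+1}=(I+hW)(\Delta_t-hu)$. While $\|\Delta_t\|\le1$, clipping is inactive and $W\Delta_t-u$ has conditional mean zero. Also,
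$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2h\langle\Delta_t,W\Delta_t-u\rangle+Ch^2\|(u,W)\|^2.$$
By Lemma 1, the following hold with probability at least $1-1/T$. The partial sums of the middle term, stopped when $\|\Delta_t\|$ first exceeds one, stay below $Ch\sqrt{T\ell}/\varepsilon$. In addition, $\|(u,W)\|^2\le Cd\ell/\varepsilon^2$ in every period. For small $c$, it follows that $\|\Delta_t\|\le1$ throughout. By optimism, the regret is at most $2\,\mathbb E\sum_t\omega_t+4$.

*The sum of widths.* Use $\log|\det(I+hW)|\ge h\operatorname{tr}W-h^2\|W\|_F^2$, and note that $\operatorname{tr}W$ has conditional mean $\omega_t$. This gives
$$h\,\mathbb E\sum_t\omega_t\le\mathbb E\log|\det M_{T+1}|+d\log(2B)+d.$$
The conditional mean of $W^\top W$ is at most $Cd\varepsilon^{-2}I$, and $\omega_t\|M_t^\top\bar a\|^2\le T$. Hence
$$\mathbb E\|M_{t+1}\|_F^2\le(1+1/T)\,\mathbb E\|M_t\|_F^2+2T.$$
The arithmetic–geometric mean inequality and Jensen's inequality now give $\mathbb E\log|\det M_{T+1}|\le Cd\ell$. Therefore $\mathbb E\sum_t\omega_t\le Cd\ell/h$, which is the claimed bound. ∎
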